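# The Price of a Sign Flip in Blind One-Bit Compressive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the blind model of Shen and Suter, which returns the sparsest vector consistent with $m$ observed signs, can tolerate wrong signs. With a Gaussian matrix and correct signs, the model recovers $s$-sparse unit vectors in $\mathbb R^n$ with error $O(s\log(mn)/m)$. We show that for every matrix, one flipped sign can make the model infeasible or raise its error to $\sqrt{s/(s+m)}$. We then construct a matrix of optimal robustness. If $s\ge2$, $n\ge m^2$ and $m\ge s\log^2n$, the least worst-case error over all matrices under $f$ flips, $1\le f\le m$, is $\sqrt{s/m}+f/m$ up to absolute constants. Gaussian matrices fall short of this. For $n\ge m$, $f\ge 1$ and $(s+f)\log^5n=o(m)$, we find the exact asymptotic value of their worst-case error, which is $((s+f)/m)^{1/3}$ up to a logarithmic factor.

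## I. Introduction

One-bit compressive sampling [1] seeks the direction of a sparse signal $x\in\mathbb R^n$ from
$$y=\operatorname{sign}(\Phi x),\tag{1}$$
where $\Phi$ is an $m\times n$ matrix and $\operatorname{sign}(0)=+1$. For Gaussian $\Phi$, any $s$-sparse unit vector with the same signs as an $s$-sparse unit signal lies within $O(s\log(mn)/m)$ of it. Up to the logarithm, no matrix and decoder do better [2], [3].

Shen and Suter [4] proposed a model that needs no knowledge of $s$. With $Y=\operatorname{diag}(y)$, their *blind model* is
$$\min\|z\|_0\quad\text{s.t.}\quad Y\Phi z\ge0\quad\text{and}\quad\|\Phi z\|_1=1.\tag{2}$$
They approach it through a sequence of weighted $\ell_1$ problems over the same feasible set. With equal weights, this is the linear program of Plan and Vershynin [5]. When the signs are correct, a solution of (2) is at least as sparse as the signal, so it inherits the near-optimal error above. Only correct signs are considered in [4].

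It is natural to ask how far this extends when $f$ signs are flipped. Binary iterative hard thresholding, the competitor in [4], is given $s$, and its normalized version still has error $(s+f)/m$ up to logarithms [6]. Less is known for decoders that must reproduce every sign. The closest result is due to Chinot, Kuchelmeister, Löffler and van de Geer [7]. For Gaussian matrices, they bound the error of the maximum $\ell_1$-margin decoder by $((s+f)/m)^{1/3}$ up to logarithms. That decoder already has the exponent $1/3$ without flips [8]. The same exponent is unavoidable for approximately sparse signals under sub-Gaussian matrices [9]. Overfitting has also been studied for sparse interpolators in regression [10] and for shortest programs [11]. These works do not give the error of (2), and they do not optimize over the matrix.

In this paper, we establish the last two columns of the following table of worst-case errors of (2).

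| | no flip | one flip | $f\ge1$ flips |
|---|---|---|---|
| best matrix | $s/m$ | $\sqrt{s/m}$ | $\sqrt{s/m}+f/m$ |
| Gaussian matrix | $s/m$ | $(s/m)^{1/3}$ | $((s+f)/m)^{1/3}$ |

The new entries of the first row hold up to absolute constants when $s\ge2$, $f\le m$, $n\ge m^2$ and $m\ge s\log^2n$. Thus the first flip halves the exponent, while the next $\sqrt{sm}$ flips cost only a constant factor. The remaining entries omit logarithms. The new Gaussian entries hold with probability tending to one when $n\ge m$ and $(s+f)\log^5n=o(m)$. They follow from an asymptotic formula for both the error and the sparsity of the solutions.

The rest of the paper has four sections. Section II defines the worst-case error and bounds it from below for every matrix. Section III constructs a matrix that attains the bound. Gaussian matrices are analyzed in Section IV, and Section V concludes.

## II. The Blind Model with Sign Flips

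In this section, we fix notation, prove the general lower bound, and record a counting lemma used throughout.

Let $\Sigma_s$ be the set of unit vectors in $\mathbb R^n$ with at most $s$ nonzero entries, where $1\le s\le n$. For $x\in\Sigma_s$ and $y\in\{-1,1\}^m$, a *flip* is an index at which (1) fails. Put
$$\operatorname{err}(z,x):=\big\|z/\|z\|_2-x\big\|_2 .$$
We write $\mathcal E(\Phi;s,f)$ for the supremum of $\operatorname{err}(z,x)$ over all $x\in\Sigma_s$, all $y$ with at most $f$ flips, and all solutions $z$ of (2). If (2) is infeasible for one such $y$, we assign the largest possible value, $\mathcal E(\Phi;s,f)=2$.

A feasible point is *basic* if it is a vertex of the intersection of the feasible set with a closed orthant. Every feasible weighted $\ell_1$ subproblem in [4], whatever its positive weights, has a basic minimizer. At a basic point $z$, at least $\|z\|_0-1$ entries of $\Phi z$ vanish.

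The letters $c,C$ denote positive absolute constants that may change from line to line. We set $\Lambda:=\log(mn)$, assume $mn\ge3$, and write $\gamma$ for standard Gaussian measure. A Gaussian matrix has independent standard normal entries.

The first result rests on the fact that a sparse correction of a large measurement cannot have small norm. A similar principle is used for regression in [10].

**Theorem 1.** *For every $\Phi\in\mathbb R^{m\times n}$ there are $x\in\Sigma_s$ and a vector $y$ with one flip such that every solution of (2), and every basic feasible point, satisfies*
$$\operatorname{err}(z,x)\ge\sqrt{s/(s+m)}.$$
*Moreover, if $2\le s\le m$ and $1\le f\le m$, then*
$$\mathcal E(\Phi;s,f)\ge\tfrac13\big(\sqrt{s/m}+f/m\big).$$

*Proof:* If $\Phi=0$, nothing is feasible. Otherwise let $a$ be a nonzero row, and let $a_S$ retain its $s$ entries of largest magnitude. Take $x=a_S/\|a_S\|_2$ and flip the sign of this row.

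Let $z$ be a feasible point rescaled to unit length, and let $V=S\cup\operatorname{supp}z$. Since $\langle a,z\rangle\le0$,
$$\|a_S\|_2\le\langle a,x-z\rangle\le\|a_V\|_2\|x-z\|_2\le\sqrt{|V|/s}\,\|a_S\|_2\|x-z\|_2 .$$
A solution of (2) uses linearly independent columns, since otherwise a sparser vector would have the same image. Hence $\|z\|_0\le m$. The same holds for a basic point because $\Phi z\ne0$. This proves the first claim.

For the second, place $J=\lceil2m/f\rceil$ equally spaced points on the unit circle in the first two coordinates. Each measurement changes sign at most twice around the circle. Some two adjacent points therefore have sign vectors that differ in at most $2m/J\le f$ places. One observation is admissible for both, so
$$\mathcal E(\Phi;s,f)\ge\sin(\pi/J)\ge2/J\ge2f/(3m).$$
The first claim gives $\mathcal E(\Phi;s,f)\ge\frac23\sqrt{s/m}$. Averaging the two bounds completes the proof. $\square$

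Call a vector *$d$-simple* if it is a linear combination of the indicator vectors of at most $d$ intervals of $\{1,\dots,n\}$. Every $d$-sparse vector is $d$-simple. The next lemma is a standard consequence of Vapnik–Chervonenkis theory.

**Lemma 2.** *With probability at least $1-1/(mn)$, an $m\times n$ Gaussian matrix has the following property. Let $d\ge1$, and let $H$ be an intersection of two open or closed affine half-spaces with $d$-simple normals. Then the number $\nu(H)$ of rows in $H$ satisfies*
$$|\nu(H)-m\gamma(H)|\le\epsilon m\gamma(H)+Cd\Lambda/\epsilon\qquad\text{for all }\epsilon\in(0,1].$$

*Proof:* Suppose that a class of sets cuts out at most $Q$ subsets of any $2m$ points. The relative deviation inequalities [12, Theorem 5.1] state that, with probability at least $1-2p$, all its members satisfy
$$m\gamma(H)-\nu(H)\le\sqrt{vm\gamma(H)},\qquad \nu(H)-m\gamma(H)\le\sqrt{v\,\nu(H)},$$
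where $v=4\log(4Q/p)$. Together these give $|\nu(H)-m\gamma(H)|\le\sqrt{vm\gamma(H)}+v$. For our class, $Q\le(n^{2d}(2m+1)^{d+1})^2$. Take $p=(mn)^{-d}/4$ and sum over $d$. $\square$

The wedge $H=\{g:\langle g,x\rangle>0>\langle g,z\rangle\}$ has measure $\angle(x,z)/(2\pi)$. Therefore, for $d$-sparse unit vectors,
$$\|x-z\|_2\le C\,(\nu(H)+d\Lambda)/m.\tag{3}$$
In particular, this recovers the known bound $\mathcal E(\Phi;s,0)\le Cs\Lambda/m$ for Gaussian matrices.

## III. An Optimal Matrix for the Blind Model

In this section, we show that Theorem 1 is sharp. Each row receives a private set of coordinates through which its sign can be reversed. Check rows force consistent sparse vectors to use these coordinates in whole blocks, with few exceptions. A reversal then costs a prescribed number of nonzero entries. We choose this cost low enough to permit all necessary repairs, and high enough that a sparse vector can reverse only a few rows.

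The checks are built from the following matrix. Its zero pattern is of the list-disjunct type familiar from one-bit support recovery, as is the use of two opposite rows to detect a zero measurement [3], [13].

**Lemma 3.** *Let $n\ge4s$ and $M>160s\log n$. There are vectors $w_1,\dots,w_M\in\mathbb R^n$ and a number $\Gamma\ge1$ with the following property. Let $I$ be a set of $2s$ coordinates, let $\|\xi\|_0\le M/50$, and let $t\ge0$. Suppose that $|\langle w_l,\xi\rangle|\le t$ for all but at most $M/20$ of the $w_l$ that vanish on $I$. Then $\xi$ is within Euclidean distance $\Gamma t$ of a vector with fewer than $4s$ nonzero entries.*

*Proof:* Let the entries be independent, each equal to zero with probability $1-1/(4s)$ and otherwise uniform on $(0,1)$. A row vanishes on a given set of size $2s$ with a probability in $[1/2,e^{-1/2}]$. For disjoint sets $I,J$ of size $2s$, it thus vanishes on $I$ but not on $J$ with probability at least $1/5$. By Chernoff's bound, every pair $I,J$ has at least $M/10$ such rows, except with probability $n^{4s}e^{-M/40}<1$.

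We claim that almost surely no vector $\xi$ with $j\ge1$ nonzero entries is orthogonal to $j$ rows whose supports meet $\operatorname{supp}\xi$. Fix the zero pattern, the support and the rows, and normalize one entry of $\xi$ to $1$. The $j$ equations express one nonzero entry of each row as a smooth function of the other entries and of $j-1$ parameters. The matrices concerned form a smooth image of a space of smaller dimension, which is a null set. This proves the claim.

Fix a matrix with both properties. If $4s\le\|\xi\|_0\le M/50$, choose $J\subset\operatorname{supp}\xi\setminus I$ of size $2s$. More than $M/10-M/50>M/20$ rows then vanish on $I$ and are not orthogonal to $\xi$. This settles the case $t=0$.

For general $t$, fix $I$, the exceptional rows and the support of $\xi$. By the case $t=0$, the kernel of the corresponding submatrix consists of vectors with fewer than $4s$ nonzero entries. The distance from $\xi$ to this kernel is at most $t$ times a number depending only on the submatrix. There are finitely many submatrices. $\square$

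We now describe the construction. Let $n\ge m^2$, and set
$$M:=\lfloor m/5\rfloor,\qquad q:=\big\lceil C_1(\sqrt{sm}+f+s\log n)\big\rceil,$$
where the absolute constant $C_1\ge1$ is fixed in the proof of Lemma 4. Assume for now that $q\le M/1000$, and put
$$a:=\Big\lfloor\frac{M}{1000s}\Big\rfloor,\qquad b:=\Big\lfloor\frac{M}{1000q}\Big\rfloor .$$

Set the first coordinate aside. Among the others choose disjoint sets $T_1,\dots,T_{5M}$. Each $T_i$ is a disjoint union of $s$ intervals of length $a$, its *long blocks*, and one interval $P_i$ of length $b$, its *short block*. There is room because $1+5M(sa+b)\le m^2$. The remaining coordinates are called *spare*.

Define two linear maps of $\mathbb R^n$:

- $(Dz)_j=z_j-z_{j-1}$ if $j-1$ and $j$ lie in the same block, $(Dz)_j=z_j$ if $j$ is spare, and $(Dz)_j=0$ otherwise.
- $U$ is the projection onto the first coordinates of the short blocks.

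Note that $\|Dz\|_0\le2\|z\|_0$.

Fix $g_1,\dots,g_M$ satisfying the conclusion of Lemma 2 with $M$ rows. Take $w_l$ and $\Gamma$ from Lemma 3, and let $\beta:=M\sqrt b\,\Gamma\max\{1,\max_l\|g_l\|_2\}$. Let $\psi_1,\dots,\psi_{5M}$ list the vectors
$$g_l\ \ (\text{measuring rows}),\qquad \pm D^\top w_l\ \ (\text{check rows}),\qquad e_1\pm\beta Uw_l\ \ (\text{guard rows})$$
for $1\le l\le M$. The rows of $\Phi$ are
$$\phi_i:=\psi_i+\omega\mathbf 1_{T_i},\qquad1\le i\le5M,\tag{4}$$
followed by at most four zero rows, which impose no constraint. The number $\omega$ is chosen in the next lemma.

**Lemma 4.** *If $\omega$ is large enough, then for every $x\in\Sigma_s$ and every $y$ with at most $f$ flips, model (2) has a feasible point with at most $M/100$ nonzero entries.*

*Proof:* The support of $x$ meets at most $s$ of the sets $T_i$. Hence
$$y_i=\operatorname{sign}\langle\psi_i,x\rangle\quad\text{for all but at most } s+f \text{ indices } i\le5M.\tag{5}$$
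The set of $y$ for which (5) holds with some $x\in\Sigma_s$ is finite and does not depend on $\omega$. It therefore suffices to fix one pair $(x,y)$ satisfying (5) and find a feasible point for all large $\omega$.

We first cancel the sums $t_i:=\langle\mathbf 1_{T_i},x\rangle$. Put $n_i=\lceil\sqrt s\,|t_i|\rceil$. Since $\sum|t_i|\le\sqrt s$ and at most $s$ of the $t_i$ are nonzero, we have $n_i\le s$ and $\sum n_i\le2s$. Let $h$ equal $-t_i/(n_ia)$ on $n_i$ long blocks of $T_i$, for each $i$ with $t_i\neq0$, and zero elsewhere. Each block used contributes at most $1/(sa)$ to $\|h\|_2^2$, so
$$\|h\|_2^2\le2/a\le4000s/M\le1/4.$$
The last inequality uses $\sqrt{sM}\le q\le M/1000$. The vector $x'=x+h$ is $3s$-simple, sums to zero on every $T_i$, and satisfies $\angle(x,x')\le2\|h\|_2$.

Let $F$ consist of the exceptions in (5) and the measuring rows with $y_i\langle\psi_i,x'\rangle\le0$. A row of the second kind that is not of the first lies in one of two closed wedges, each of measure $\angle(x,x')/(2\pi)$. By Lemma 2,
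$$|F|\le s+f+C(\sqrt{sM}+s\log n).$$
The constant here does not depend on $C_1$. We choose $C_1$ so that the right side is at most $q$.

Next let $x''=x'+\zeta e_1$ with $\zeta>0$. Passing from $x$ to $x''$ leaves the value of each check row unchanged and increases the value of each guard row by $\zeta$. For small $\zeta$, every $i\notin F$ therefore satisfies $y_i\langle\psi_i,x''\rangle\ge0$, with strict inequality for measuring and guard rows.

Finally, put
$$v=\frac1b\sum_{i\in F}y_i\big(|\langle\psi_i,x''\rangle|+1\big)\mathbf 1_{P_i},\qquad z=x''+v/\omega .$$
Since $x''$ sums to zero on $T_i$,
$$\langle\phi_i,z\rangle=\langle\psi_i,x''\rangle+\langle\mathbf 1_{T_i},v\rangle+\langle\psi_i,v\rangle/\omega .$$
For $i\in F$, the sum of the first two terms has sign $y_i$ and magnitude at least $1$. For $i\notin F$, the second term is zero. The third term tends to zero as $\omega\to\infty$, and it vanishes for check rows because $Dv=0$.

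Thus $Y\Phi z\ge0$ and $\Phi z\ne0$ for large $\omega$. Also $\|z\|_0\le s+2sa+1+qb\le M/100$. Rescaling $z$ finishes the proof. $\square$

It remains to show that every feasible point this sparse is accurate.

**Lemma 5.** *Let $x\in\Sigma_s$ and let $y$ have at most $f$ flips. Every unit vector $z$ with $Y\Phi z\ge0$ and $\|z\|_0\le M/100$ satisfies $\|z-x\|_2\le Cq/M$.*

*Proof:* Call row $i$ *spoiled* if it is flipped or if $T_i$ meets $\operatorname{supp}x\cup\operatorname{supp}z$. There are at most $f+s+M/100\le M/20$ spoiled rows. Every other row satisfies
$$y_i=\operatorname{sign}\langle\psi_i,x\rangle,\qquad y_i\langle\psi_i,z\rangle\ge0 .$$

We begin with the check rows. Choose $I\supset\operatorname{supp}Dx$ of size $2s$. If $w_l$ vanishes on $I$ and neither of its check rows is spoiled, then both have sign $+1$, so $\langle w_l,Dz\rangle=0$. Lemma 3 with $t=0$ gives
$$\|Dz\|_0<4s.\tag{6}$$
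Thus $z$ is nonconstant on fewer than $4s$ blocks. Since $\|z\|_0\le M/100$, it is a nonzero constant on at most $20s$ long blocks and at most $20q$ short blocks. This improves the count of spoiled rows to
$$f+s+4s+20s+20q\le46q.\tag{7}$$

We turn to the guard rows. Choose $I\supset\operatorname{supp}Ux$ of size $2s$. If $w_l$ vanishes on $I$ and neither of its guard rows is spoiled, then both have sign $\operatorname{sign}(x_1)$. This gives $\beta|\langle w_l,Uz\rangle|\le|z_1|\le1$. By Lemma 3, $Uz$ has norm at most $\Gamma/\beta$ outside some $4s$ short blocks.

Let $z''$ be the restriction of $z$ to those other short blocks on which $z$ is constant. Then $\|z''\|_2\le\sqrt b\,\Gamma/\beta$, and the choice of $\beta$ yields
$$\|z''\|_2\le1/M,\qquad|\langle g_l,z''\rangle|\le1/M\quad\text{for all }l.$$
The vector $z'=z-z''$ is $33s$-simple. Indeed, by (6), the nonconstant blocks and spare coordinates need at most $8s$ intervals. What remains lies on at most $20s$ long blocks, $4s$ short blocks and the first coordinate.

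Lastly, consider the measuring rows. Any $g_l$ in
$$H=\{g:\langle g,x\rangle>0,\ \langle g,z'\rangle<-1/M\}$$
has $\langle g_l,z\rangle<0$, so its row is spoiled. Since $\|z'\|_2\ge1/2$, we have $\gamma(H)\ge\angle(x,z')/(2\pi)-1/M$. Lemma 2 and (7) give $M\gamma(H)\le Cq$. Hence $\|z-x\|_2\le\angle(x,z')+2/M\le Cq/M$. $\square$

With these lemmas, we obtain the best performance of which the blind model is capable.

**Theorem 6.** *Let $n\ge m^2$. For every $s$ and $f$ there is a matrix $\Phi\in\mathbb R^{m\times n}$ with*
$$\mathcal E(\Phi;s,f)\le C\Big(\sqrt{\frac sm}+\frac{f+s\log n}{m}\Big).$$
*If also $s\ge2$, $1\le f\le m$ and $m\ge s\log^2n$, then*
$$\frac13\Big(\sqrt{\frac sm}+\frac fm\Big)\le\inf_{\Phi\in\mathbb R^{m\times n}}\mathcal E(\Phi;s,f)\le C\Big(\sqrt{\frac sm}+\frac fm\Big).$$

*Proof:* If $q>M/1000$, the first bound follows from $\mathcal E\le2$. Otherwise use the matrix (4). By Lemma 4, the model is feasible and its solutions have at most $M/100$ nonzero entries. Lemma 5 then bounds their error. The second assertion follows from Theorem 1 and the inequality $s\log n/m\le\sqrt{s/m}$. $\square$

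The matrix depends on the budgets $s$ and $f$, but the decoder is the unchanged model (2). The construction uses exact zeros and entries of very different sizes. It is meant to locate the limit of the model and is not proposed for hardware.

## IV. Error Analysis for Gaussian Matrices

In this section, $\Phi$ is Gaussian, as in the experiments of [4]. We first determine how many columns suffice to satisfy the sign constraints, and then show that fewer do not.

Let $N$ be the standard normal distribution function, let $Z$ be a standard normal variable, and put $\rho:=-\log N$. The function $\rho$ is convex and decreasing. We use the standard bounds
$$t\le N'(t)/N(-t)\le t+1,\qquad N(-t)\le\tfrac12e^{-t^2/2}\qquad(t\ge0).\tag{8}$$
The symbol $\pm\epsilon$ stands for a number of absolute value at most $\epsilon$.

We need two classical facts. Prékopa's theorem [14] says that marginals of log-concave functions are log-concave. Ehrhard's inequality [15] says that for convex sets $A,B$ of positive measure and $\mu\in(0,1)$,
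$$N^{-1}\big(\gamma(\mu A+(1-\mu)B)\big)\ge\mu N^{-1}(\gamma(A))+(1-\mu)N^{-1}(\gamma(B)).$$

The next lemma selects columns one at a time. This idea is used for Euclidean balls in the encoding of sparse regression codes [16]. Here the target is an arbitrary convex set.

**Lemma 7.** *Let $\lambda>0$, let $k\ge1$ be an integer, and let $K\subset\mathbb R^m$ be open and convex with $\gamma(K)\ge e^{-k\lambda^2/2}$. Let $G$ be an $m\times n$ Gaussian matrix, and put $p=N(-\lambda)$. With probability at least $\mathbb P\{\operatorname{Bin}(n,p)\ge k\}$, there is a unit vector $h$ with $\|h\|_0\le k$ and $Gh\in K$.*

*Proof:* We first show that if $\gamma(K)<p$, there is $\tau\in(0,1)$ such that
$$K_v:=(K-\tau v)/\sqrt{1-\tau^2}\quad\text{satisfies}\quad\gamma(K_v)\ge e^{\lambda^2/2}\gamma(K)\tag{9}$$
for a set of $v$ of measure at least $p$.

For $\tau\in[0,1]$ and a standard Gaussian vector $\xi$, define
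$$X_\tau(v)=\frac{\mathbb P\{\tau v+\sqrt{1-\tau^2}\,\xi\in K\}}{\gamma(K)},\qquad J(\tau)=\sup_{\gamma(A)=p}\int_AX_\tau\,d\gamma .$$
The functions $X_\tau$ are uniformly bounded and have mean one. They depend continuously on $\tau$ at every $v$ off the boundary of $K$, so $J$ is continuous. Since $J(0)=p<1/2$ and $J(1)=1$, we may fix $\tau\in(0,1)$ with $J(\tau)=1/2$.

By Prékopa's theorem, $X_\tau$ is log-concave. Hence the sets $A_t=\{X_\tau\ge e^t\}$ are convex, and $A_{\mu t+(1-\mu)t'}\supset\mu A_t+(1-\mu)A_{t'}$. Ehrhard's inequality then shows that the finite nondecreasing function
$$H(r):=\sup\{t:\gamma(A_t)\ge N(-r)\}$$
is concave. By its definition, $H(Z)$ has the law of $\log X_\tau$. Thus $e^{H}N'$ is a probability density, and $J(\tau)=1/2$ says that $\lambda$ is its median.

By concavity there is a real $\sigma$ such that, for all $t$,
$$e^{H(\lambda+t)}N'(\lambda+t)\le e^{H(\lambda)}N'(\lambda)\,e^{\sigma t-t^2/2}.$$
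Integrating over a half-line starting at $0$ on which $\sigma t\le0$ gives $\frac12\le\frac12e^{H(\lambda)-\lambda^2/2}$. Hence $H(\lambda)\ge\lambda^2/2$, which proves (9).

We now use induction on $n$, the case $n=0$ being trivial. If $\gamma(K)\ge p$, some column lies in $K$ with probability at least $\mathbb P\{\operatorname{Bin}(n,p)\ge1\}$, which suffices. Otherwise $k\ge2$ by (8), and we condition on the first column $v$.

If (9) holds, apply the induction hypothesis to $K_v$, $k-1$ and the other columns. From the resulting $h'$, form $h=(\tau,\sqrt{1-\tau^2}\,h')$. If (9) fails, apply it to $K$ and $k$, and take $h=(0,h')$. The probability of success is at least
$$p\,\mathbb P\{\operatorname{Bin}(n-1,p)\ge k-1\}+(1-p)\,\mathbb P\{\operatorname{Bin}(n-1,p)\ge k\},$$
which equals $\mathbb P\{\operatorname{Bin}(n,p)\ge k\}$. $\square$

For the next two results, fix $x\in\Sigma_s$ and $y$, and condition on $u:=Y\Phi x$. We assume that $u$ has entries of both signs and no zero entry. The restriction of $Y\Phi$ to $x^\perp$ remains Gaussian. Write $r(z):=\cot\angle(z,x)$.

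**Lemma 8.** *Let $V\supset\operatorname{supp}x$ have $d+1\ge2$ elements, and let $\eta\in(0,1)$. Let $R\subset\mathbb R$ be the complement of a possibly empty interval. The probability that some nonzero $z$ supported in $V$ has $Y\Phi z\ge0$ and $r(z)\in R$ is at most*
$$\sqrt d\,\|u\|_2\,\eta^{-d}\int_R\prod_{i=1}^m\Big(N(ru_i)+\eta\,e^{-(1-\eta^2)r^2u_i^2/2}\Big)\,dr .$$

*Proof:* Choose an orthonormal basis of $\mathbb R^V$ beginning with $x$, and write $z=(t,h)$. The constraints become $tu+Gh\ge0$, where $G$ is an $m\times d$ Gaussian matrix, and $r(z)=t/\|h\|_2$. Neither $x$ nor $-x$ satisfies them. If the event occurs, then the maximum or the minimum of $r$ over the unit vectors of this cone belongs to $R$.

Let $z$ attain this extremum, and let $I$ be its set of active constraints. Almost surely any $d+1$ or fewer rows of $(u,G)$ are linearly independent, so $|I|\le d$. The point $z$ is a local extremum of $t$ on the unit sphere of the subspace $\{tu_I+G_Ih=0\}$. It is therefore parallel to the projection of $x$ onto that subspace. It follows that $I\ne\emptyset$ and that $z$ is a multiple of $(1,-G_I^+u_I)$, where $G_I^+$ is the pseudoinverse.

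For a fixed $I$, the two candidates so obtained have
$$|r|=\big(u_I^\top(G_IG_I^\top)^{-1}u_I\big)^{-1/2}.$$
By rotation invariance, $|r|\|u_I\|_2$ has the law of the distance from one row of $G_I$ to the span of the others. This is the chi distribution with $j=d-|I|+1$ degrees of freedom. Using $v^\alpha\le\Gamma(\alpha+1)e^v$ with $v=\eta^2t^2/2$ and $\alpha=(j-1)/2$, we bound its density by
$$\frac{t^{j-1}e^{-t^2/2}}{2^{j/2-1}\Gamma(j/2)}\le\frac{\sqrt2\,\Gamma(\frac{j+1}2)}{\Gamma(j/2)}\,\eta^{1-j}e^{-(1-\eta^2)t^2/2}\le\sqrt d\,\eta^{|I|-d}e^{-(1-\eta^2)t^2/2}.$$
Here $\Gamma$ is Euler's function. The last step uses that the mean of this distribution is at most $\sqrt j$.

Given $G_I$, a candidate with $r(z)=r$ satisfies the other constraints with probability $\prod_{i\notin I}N(ru_i)$. The set $I$ therefore contributes at most
$$\sqrt d\,\|u\|_2\,\eta^{-d}\int_R\prod_{i\in I}\eta e^{-(1-\eta^2)r^2u_i^2/2}\prod_{i\notin I}N(ru_i)\,dr .$$
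Summing over all subsets $I$ gives the result. $\square$

Both lemmas are governed by the convex function
$$L(r):=\sum_{i=1}^m\rho(ru_i),\qquad L_*:=\min_rL(r).$$
Let $u_+$ and $u_-$ denote the positive and negative parts of $u$.

**Proposition 9.** *For $\epsilon\in(0,1/2)$ and $A\ge1$ there is $B=B(\epsilon,A)$ with the following property. Suppose that $Bs\Lambda\le L_*\le n/B$ and*
$$\|u\|_2\le m,\qquad\|u_+\|_2,\|u_-\|_2\ge\frac1m,\qquad\sum_ie^{-r^2u_i^2/4}\le A\,L(r)\quad\text{for all }r.\tag{10}$$
*Then, with conditional probability at least $1-3e^{-\epsilon L_*/4}$, model (2) is feasible and every solution satisfies*
$$\|z\|_0=(1\pm\epsilon)\frac{L_*}{\log(n/L_*)},\qquad L(r(z))\le(1+\epsilon)L_*.$$

*Proof:* Put $\ell=\log(n/L_*)$ and $k_*=L_*/\ell$. In this proof, $o(1)$ refers to $B\to\infty$. Since $\log B\le\ell\le\Lambda$, we have $s=o(k_*)$, $k_*=o(L_*)$ and $\Lambda=o(L_*)$. Fix $S\supset\operatorname{supp}x$ of size $s$.

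For existence, let $r$ minimize $L$ and put $K=\{w:ru+w>0\}$, so that $\gamma(K)=e^{-L_*}$. Define $\lambda$ by $N(-\lambda)=4L_*/n$. Then $\lambda^2=(2+o(1))\ell$. Apply Lemma 7 to the columns of $Y\Phi$ outside $S$, with $k=\lceil2L_*/\lambda^2\rceil\le L_*$. The binomial variable has mean at least $2L_*$, so the failure probability is at most $e^{-L_*/4}$. A multiple of $rx+h$ is then feasible, with at most $s+k\le(1+\epsilon/4)k_*$ nonzero entries.

For the converse, we claim that for all real $t$ and $0<\eta\le1/2$,
$$N(t)+\eta e^{-(1-\eta^2)t^2/2}\le N(t)\exp\big(C\eta(\rho(t)+e^{-t^2/4})\big).$$
For $t\ge0$, this follows from $N(t)\ge1/2$. For $t<0$, by (8), the left side divided by $N(t)$ is at most $e^{\eta^2t^2/2}(1+3\eta(1+|t|))$, while $\rho(t)\ge\log2+t^2/2$. This proves the claim.

By (10), we can thus fix $\eta=\eta(\epsilon,A)$ so that the product in Lemma 8 is at most $e^{-(1-\epsilon/16)L(r)}$. Moreover, (8) and (10) give $L(r)\ge r^2/(2m^2)$. If $L\ge T$ on $R$, the integral in Lemma 8 is therefore at most
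$$Cm\,\epsilon^{-1/2}e^{-(1-\epsilon/8)T}.$$

Let $\alpha\in[1/2,2]$. A vector with at most $\alpha k_*$ nonzero entries is supported in the union of $S$ and some $\lfloor\alpha k_*\rfloor$ other coordinates. There are at most $(en/(\alpha k_*))^{\alpha k_*}=e^{(\alpha+o(1))L_*}$ such sets, and each has $d\le3k_*$. The probability that such a vector is feasible and has $r(z)\in R$ is hence at most
$$\exp\big((\alpha+o(1))L_*-(1-\epsilon/8)T\big).$$

We apply this bound twice. First take $\alpha=1-\epsilon$, $R=\mathbb R$ and $T=L_*$. Then take $\alpha=1+\epsilon/4$, $T=(1+\epsilon)L_*$ and $R=\{L>T\}$. For large $B$, each probability is at most $e^{-\epsilon L_*/4}$. Together with existence, this proves the proposition. $\square$

We can now treat all signals and flips at once. For a pair $(x,y)$, define
$$E:=\sum_{i\text{ flipped}}(\Phi x)_i^2,\qquad\delta:=(E/m)^{1/3},$$
and let
$$\kappa:=\sqrt{2/\pi}\int_0^\infty\rho(t)\,dt\approx0.381.$$

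**Theorem 10.** *For each $\epsilon\in(0,1/2)$ there is $C_\epsilon$ such that the following holds with probability at least $1-C/(mn)$. Let $s\ge1$, let $x\in\Sigma_s$, and let $y$ have $f$ flips, where*
$$C_\epsilon(s\Lambda+f)\Lambda\le m\delta\le\min\{m,n\}/C_\epsilon.\tag{11}$$
*Then:*

*(i) Model (2) is feasible, and every solution satisfies*
$$\operatorname{err}(z,x)=(1\pm\epsilon)\Big(\frac{E}{\kappa m}\Big)^{1/3},\qquad\|z\|_0=(1\pm\epsilon)\frac{3\kappa^{2/3}\,m\delta}{2\log(n/(m\delta))}.$$

*(ii) Every basic feasible point satisfies $\operatorname{err}(z,x)\ge c\,\delta/\sqrt\Lambda$.*

*Proof:* The norm of an $i\times j$ Gaussian matrix exceeds $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$ [17]. By a union bound, we may assume that all submatrices satisfy
$$\|\Phi_{I,V}\|^2\le C(|I|+|V|)\Lambda.\tag{12}$$
We also assume the conclusion of Lemma 2. The number $\epsilon'$ below is taken small in terms of $\epsilon$, and $C_\epsilon$ is then taken large.

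We first estimate $L$. Let $w$ be continuous and decrease to zero on $[0,\infty)$. Applying Lemma 2 to the slabs $\{g:|\langle g,x\rangle|\le t\}$ and integrating over the level sets of $w$ gives
$$\sum_iw(|u_i|)=(1\pm\epsilon')\,m\,\mathbb Ew(|Z|)\pm Cs\Lambda\,w(0)/\epsilon'.\tag{13}$$
By (8), we have $t^2/2\le\rho(-t)-\rho(t)\le t^2/2+2t$ for $t\ge0$. For $r>0$, the flips therefore add between $r^2E/2$ and $r^2E/2+2r\sqrt{fE}$ to $\sum_i\rho(r|u_i|)$. Consequently,
$$L(r)=(1\pm\epsilon')\big(m\,\mathbb E\rho(r|Z|)+r^2E/2\big)\pm C(s\Lambda+f)/\epsilon'.\tag{14}$$
Note that $r\,\mathbb E\rho(r|Z|)=2\int_0^\infty\rho(t)N'(t/r)\,dt$ increases to $\kappa$ as $r\to\infty$.

Suppose for the moment that
$$C'(s+f)\Lambda\le m\delta\le\min\{m,n\}/C'\tag{15}$$
with $C'$ large in terms of $\epsilon'$. Put $r_0=\kappa^{1/3}/\delta$. Then (14) gives
$$L(r_0v)=(1\pm2\epsilon')\,\kappa^{2/3}m\delta\,\Big(\frac1v+\frac{v^2}2\Big),\qquad\tfrac12\le v\le2 .$$
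The last factor has its unique minimum $3/2$ at $v=1$. Since $L$ is convex, it follows for small $\epsilon'$ that
$$L_*=(1\pm2\epsilon')\tfrac32\kappa^{2/3}m\delta,\qquad L(r)\le(1+\epsilon')L_*\ \Longrightarrow\ r=(1\pm\epsilon/8)r_0.\tag{16}$$

Next we check (10). The bound $\|u\|_2\le m$ follows from (12) and (15). We have $\|u_-\|_2^2=(m\delta)^3/m^2\ge1/m^2$. By Lemma 2, at least $m/10$ entries of $u$ have magnitude above $1$. Not all of these are flipped, so $\|u_+\|_2\ge1$. Finally, (13) with $\epsilon'=1/2$ gives
$$\sum_ie^{-r^2u_i^2/4}\le\frac{Cm}{1+|r|}+Cs\Lambda,\qquad L(r)\ge\sum_i\rho(|ru_i|)\ge\frac{cm}{1+|r|}-Cs\Lambda .$$
As $L(r)\ge L_*\ge s\Lambda$, the last condition in (10) holds with an absolute constant $A$.

For each $s$, fix an $(mn)^{-3}$-net of $\Sigma_s$ with at most $e^{5s\Lambda}$ points. Almost surely no net point has a zero measurement. Condition on the measurements of one net point. At most $m^f$ vectors $y$ have $f$ flips. For each of them that satisfies (10), (15) and (16), Proposition 9 with $\epsilon'$ fails with probability at most $3e^{-8(s+f)\Lambda}$, provided $C'$ is large. The sum over $y$, net points, $f$ and $s$ is at most $C/(mn)$.

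Since $\operatorname{err}(z,x)=2\sin(\frac12\operatorname{arccot}r(z))$ and $r_0$ is large, (16) now gives (i), with $\epsilon/2$ in place of $\epsilon$, for all net points under (15).

Given any pair satisfying (11), replace $x$ by a nearest net point. By (12), $\Phi x$ changes by at most $(mn)^{-2}$ in norm. A sign can change only where the new measurement has magnitude at most $1/m$. By Lemma 2, the number of flips grows by at most $Cs\Lambda$. The quantity $\sqrt E=\|u_-\|_2\ge1/m$ changes by at most $(mn)^{-2}$, so (15) holds for the new pair. Model (2) itself is unchanged, and the error changes by at most $(mn)^{-3}$, which is negligible against $\delta\ge1/m$. This proves (i).

For (ii), rescale $z$ to unit length, and put $\theta=\|z-x\|_2$ and $k=\|z\|_0$. On a flipped row, $|(\Phi(z-x))_i|\ge|(\Phi x)_i|$. By (12),
$$E\le C\theta^2(f+s+k)\Lambda .$$
There are $k-1$ rows on which $\Phi z=0$. If $k$ exceeds a large multiple of $s\Lambda$, Lemma 2 shows that at least half of them have $|(\Phi x)_i|\ge ck/m$. Applying (12) to these rows gives $k^3/m^2\le C\theta^2k\Lambda$. In all cases, therefore, $k\le C(s\Lambda+\theta m\sqrt\Lambda)$. Substituting this and using (11), we obtain
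$$\delta^3\le C\theta^2\delta+C\theta^3\Lambda^{3/2},$$
which implies (ii). $\square$

For example, suppose that $s\Lambda^2=o(m^{2/3})$ and $m^{2/3}=o(n)$, and that one measurement of magnitude $1$ is flipped. The error of (2) is then asymptotic to $\kappa^{-1/3}m^{-1/3}\approx1.38\,m^{-1/3}$, whatever $s$ and $n$ are. Its solutions have about $0.79\,m^{2/3}/\log(n/m^{2/3})$ nonzero entries.

Part (ii) covers the reweighting scheme of [4] whenever its subproblems are solved exactly at basic points. Under (11), no choice of concave penalty, smoothing parameter or number of iterations improves on (i) by more than a factor $C\sqrt\Lambda$.

To close this section, we compute the worst-case error. Let $E_{\max}$ be the largest squared operator norm of an $f\times s$ submatrix of $\Phi$.

**Corollary 11.** *Let $m\to\infty$ with $n\ge m$, $f\ge1$ and $(s+f)\log^5n=o(m)$. With probability tending to one,*
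$$\mathcal E(\Phi;s,f)=(1+o(1))\Big(\frac{E_{\max}}{\kappa m}\Big)^{1/3},\qquad c(s+f)\le E_{\max}\le C(s+f)\Lambda .$$
*For $f=1$, we have $E_{\max}=(2+o(1))(s\log(n/s)+\log m)$.*

*Proof:* The upper bound on $E_{\max}$ is (12). Each row independently has squared norm at least $s/2$ on the first $s$ columns with probability bounded away from zero. The same holds for columns on the first $f$ rows, with $f/2$. This gives the lower bound.

The number $E_{\max}$ is the maximum of $E$ over $x\in\Sigma_s$ and $y$ with at most $f$ flips. Fix $\epsilon$ and put $k_0=C_\epsilon(s\Lambda+f)\Lambda$. Theorem 10 applies to all such pairs with $m\delta\ge k_0$, including a maximizing pair.

If $m\delta<k_0$, pass to a net point as before. The new pair has $m\delta\le2k_0$ and at most $f+Cs\Lambda$ flips. By (14) with $\epsilon'=1$, we have $L(m/k_0)\le Ck_0$. Lemma 7 with $\lambda=1$ supplies a feasible point with at most $Ck_0$ nonzero entries, except with probability $e^{-cn}$. A union bound applies, because there are only $e^{O(k_0)}=e^{o(n)}$ such pairs. By (3), the error of every solution is then at most $Ck_0\Lambda/m=o(((s+f)/m)^{1/3})$. These pairs do not affect the supremum.

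Finally, let $f=1$. The norm bound of [17] and a union bound over $m\binom ns$ submatrices give the stated upper estimate. For the lower one, take $s$ disjoint groups of $\lfloor n/s\rfloor$ columns. Select the row containing the largest entry of the first group, and then its largest entry in each other group. These maxima are independent. The squared maximum of $j$ standard normal variables, divided by $2\log j$, tends to $1$ in mean. Their squares thus sum to $(2+o(1))(s\log(n/s)+\log m)$ in probability. $\square$

## V. Summary and Conclusion

The near-optimal accuracy of the blind model does not survive a single wrong sign, whatever the matrix. In the range of Theorem 6, its best possible error under $f\ge1$ flips has order $\sqrt{s/m}+f/m$. In the range of Corollary 11, Gaussian matrices give only the cube root of $(s+f)/m$, up to a logarithmic factor.

The loss comes from requiring exact consistency. A decoder that minimizes $\|z\|_0$ plus the number of mismatched signs over $z\ne0$ is also blind. Its optimal value is at most $s+f$, so by (3) its error for Gaussian matrices is $O((s+f)\Lambda/m)$.

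Two questions remain open. The first is the optimal error when $n<m^2$, where Theorem 1 still holds but Theorem 6 does not apply. The second is whether, for a suitable matrix, the reweighting scheme of [4] attains the error that Theorem 6 gives for exact solutions of (2).
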